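# Globally Optimal Certified $\ell_\infty$ Training of One-hidden-layer Neural Networks in Quasi-polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The known convex formulation of robust training for one-hidden-layer ReLU networks has size exponential in the input dimension. It also admits only neurons that never switch inside a perturbation box. We remove both restrictions. For arbitrary data in $[-1,1]^d$ and a fixed $\ell_\infty$ radius, we find in time $n^{O(\log d)}$ a network whose weight-decay-regularized objective is within an inverse-polynomial error of the best that the linear programming relaxation can certify for any network, of any width. The returned network is certified at a radius smaller by an arbitrarily small constant fraction. The same holds for the tighter relaxations that treat groups of $s$ neurons exactly. In particular, the algorithm matches the global optimum of the non-convex minimax training problem at width $s$. Under the planted clique hypothesis, the logarithmic exponent is optimal. By contrast, standard training and exact adversarial training of wide networks are NP-hard under the same conditions.

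## 1 Introduction

A robust neural network is usually trained by minimizing its worst-case loss over small input perturbations, or a certified upper bound on that loss. Both objectives are non-convex and are minimized by local search. When the result is poor, one cannot tell whether the model, the certificate or the optimizer is at fault.

For networks with one hidden layer, convex optimization offers a way to rule out the optimizer. Bai, Gautam, Gai and Sojoudi [1] derived a convex program that bounds the $\ell_\infty$ adversarial training problem from above. It has one pair of weight vectors for every activation pattern, and there are exponentially many patterns. Their algorithm therefore samples a few patterns, with no bound on the distance to the optimum. This paper asks whether robust training can be solved globally without an exponential dependence on the dimension. We show that it can, and that the perturbation radius is what makes this possible.

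### 1.1 Related work and overview

Pilanci and Ergen [2] gave an exact convex formulation of standard training, of size exponential in the rank of the data. Neurons can also be generated one at a time [3], but finding the next neuron is NP-hard [4], and so is approximating the regularized optimum [5]. Polynomial-time guarantees are known for special data, such as an $O(\sqrt{\log n})$ approximation on Gaussian inputs [6]. Approximation schemes for bounded weights take time exponential in the inverse accuracy [7]. Later convex approaches to robustness speed up the sampled programs [8], use polynomial activations [9], or regularize the Lipschitz constant [10].

Certified training minimizes a bound obtained from intervals [11] or linear relaxations [12, 13]. The best such bound is the "triangle" linear program (LP) [14], and treating several neurons jointly tightens it further [15]. Gradient methods often train worse with tighter relaxations [16]. Convergence proofs for robust training concern very wide networks near initialization, on separated data and without weight decay [17, 18].

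Competing with the best predictor at a slightly larger margin is an established way around hardness for a single halfspace [19]. The closest antecedent of our guarantee is the proper robust learner for halfspaces of Diakonikolas, Kane and Manurangsi [20]. Richer classes can be learned through low-degree polynomials [21, 22], but those methods do not minimize a network's regularized objective.

We study a hierarchy of objectives indexed by a group size $s$. Level 1 is the triangle LP. Level $s$ equals the true adversarial objective on networks of width at most $s$. Our results are as follows.

- At every fixed level and radius, the global optimum over networks of all widths can be matched in time $n^{O(\log d)}$, at a slightly smaller radius (Theorems 3 and 6). No assumption is made on the distribution, rank or separability of the data.
- Time $n^{o(\log d)}$ is impossible at level 1 under the planted clique hypothesis (Theorem 7).
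- The problem becomes NP-hard if the radius is zero or the level is unbounded (Theorem 8).

To our knowledge, no algorithm subexponential in $d$ was known even at level 1. We use column generation as in [3, 4], and Maurey's sampling argument [23], including its form for zonotopes [24]. The new step is Lemma 5. It turns a *coarse* approximation of a group of neurons into a convex problem that loses *nothing* in the objective.

## 2 Background

### 2.1 Notations

The data are $(x_k,y_k)\in[-1,1]^d\times\{\pm1\}$ for $k\in[n]$, with $n,d\ge2$, and $X$ is the matrix with rows $x_k^\top$. The perturbation box of sample $k$ is $B_k^\epsilon=x_k+[-\epsilon,\epsilon]^d$. A network is
$$f(x)=c+\sum_{j=1}^m\alpha_j(u_j^\top x+b_j)_+ .$$
Weight decay is $\frac\beta2\sum_j(\|u_j\|_2^2+\alpha_j^2)$. Biases are not penalized, and our proof uses this. After each neuron is rescaled optimally, the penalty equals $\beta\nu(f)$, where $\nu(f)=\sum_j|\alpha_j|\|u_j\|_2$. We use this form throughout.

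Unless stated otherwise, $\epsilon,\beta,\eta\in(0,1]$, $\theta\in(0,1)$ and $\rho=(1-\theta)\epsilon$. For a matrix $V$ with $d$ columns, $Z(V)=V[-1,1]^d$ is its zonotope, whose support function is $a\mapsto\|V^\top a\|_1$. Sums of sets are Minkowski sums.

### 2.2 Convex adversarial training

The adversarial training objective for the hinge loss is
$$J_{\rm adv}^\epsilon(f)=\frac1n\sum_{k=1}^n\Big(1-\min_{x\in B_k^\epsilon}y_kf(x)\Big)_++\beta\nu(f).\tag{1}$$
The upper bound of [1] is
$$\begin{aligned}\min_{(v_i,w_i)}\ &\frac1n\sum_k\Big(1-y_k\sum_id_{ik}x_k^\top(v_i-w_i)+\epsilon\Big\|\sum_id_{ik}(v_i-w_i)\Big\|_1\Big)_++\beta\sum_i(\|v_i\|_2+\|w_i\|_2)\\ \text{s.t. }&(2D_i-I)Xv_i\ge\epsilon\|v_i\|_1,\qquad(2D_i-I)Xw_i\ge\epsilon\|w_i\|_1 ,\end{aligned}\tag{2}$$
where $D_i=\mathrm{diag}(d_{i1},\dots,d_{in})$ ranges over the activation patterns. The constraints make every neuron *stable*, that is, affine on each box.

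### 2.3 Certified training

Fix an integer $s\ge1$. A *block* is a sum $g(x)=\sum_{j=1}^s\sigma_j(u_j^\top x+b_j)_+$ with $\sigma_j\in\{\pm1\}$. Some of its neurons may be zero. An *$\epsilon$-certificate* for $g$ is a tuple of affine functions $(\ell_1,\dots,\ell_n)$ such that
$$\ell_k\le y_kg\ \text{ on }B_k^\epsilon,\qquad\nabla\ell_k\in\mathrm{span}\{u_1,\dots,u_s\}.$$
The second condition says that $\ell_k$ is a function of the block's pre-activations.

Group the neurons of a network into blocks, so that $f=c+\sum_ig_i$, and choose a certificate $(\ell_{ik})_k$ for each block. On $B_k^\epsilon$, the function $y_kf$ is then at least the *certified margin*
$$m_k=\min_{x\in B_k^\epsilon}\Big(y_kc+\sum_i\ell_{ik}(x)\Big)=y_kc+\sum_i\ell_{ik}(x_k)-\epsilon\Big\|\sum_i\nabla\ell_{ik}\Big\|_1 .\tag{3}$$
We define
$$J_s^\epsilon(f)=\inf\ \frac1n\sum_k(1-m_k)_++\beta\nu(f),\qquad p_s^\star(\epsilon)=\inf_fJ_s^\epsilon(f).$$
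The first infimum is over groupings and certificates. The groups are disjoint and are shared by all samples. The second infimum is over networks of every width. The value $p_s^\star(\epsilon)$ lies in $[0,1]$ and is nondecreasing in $\epsilon$. Three facts locate this hierarchy.

- We have $J_1^\epsilon\ge J_2^\epsilon\ge\dots\ge J_{\rm adv}^\epsilon$.
- If $f$ has width at most $s$, then $J_s^\epsilon(f)=J_{\rm adv}^\epsilon(f)$. To see this, use one block and constant functions $\ell_k$.
- By LP duality, $J_1^\epsilon$ is the objective certified by the triangle LP. Interval bounds and the linear relaxations of [12, 13] are particular level-1 certificates. So is (2), in which each stable neuron is its own affine bound.

## 3 Sparse Gates

Our starting point is that almost all patterns in (2) are unusable.

**Proposition 1.** *Let $K$ be an integer larger than $2\epsilon^{-2}\log(2n)$. The optimal value of (2) is unchanged if one keeps only the patterns $\mathrm{diag}([Xa\ge0])$ in which $a$ is an average of $K$ signed coordinate vectors. There are at most $(2d)^K$ such patterns.*

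The proof is in Appendix A.1. The sparse vector $a$ acts only as a *gate*: it selects a pattern, and the weights are then optimized freely.

However, (2) can be very loose. Let $d=2$ and $\epsilon=0.1$. Place 80 equally spaced positive points on the boundary of $[-1,1]^2$, and 80 negative points at the origin. The interiors of the outer boxes form a connected ring. Hence every stable neuron, even with a bias, is affine on the whole dataset, and (2) has value 1. Yet $f(x)=4\|x\|_1-2$ has zero certified loss at level 1, so $p_1^\star(\epsilon)\le16\beta$.

Unstable neurons are therefore needed. They have no margin, so a sparse gate cannot identify their patterns. Nor can we replace their weights by sparse approximations. The resulting error scales with the total $\ell_1$ weight, which may be as large as $\sqrt d/\beta$, and sparsification can greatly increase the $\ell_2$ penalty. The next section overcomes this.

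## 4 Globally Optimal Hinge Loss Training

Given blocks $g_1,\dots,g_P$ with $\rho$-certificates $(\ell_{ik})$, consider the linear program
$$\min_{\mu\ge0,\,c}\ \frac1n\sum_k\Big(1-y_kc-\sum_i\mu_i\ell_{ik}(x_k)+\rho\Big\|\sum_i\mu_i\nabla\ell_{ik}\Big\|_1\Big)_++\beta\sum_i\mu_i\nu(g_i).\tag{4}$$
Its objective bounds $J_s^\rho(c+\sum_i\mu_ig_i)$ from above. Its dual maximizes $\sum_k\lambda_k$ over $\lambda\in[0,1/n]^n$ and $\zeta_1,\dots,\zeta_n\in\mathbb R^d$, subject to
$$\sum_k\lambda_ky_k=0,\qquad\|\zeta_k\|_\infty\le\rho\lambda_k\ \ \forall k,\qquad\sum_k\big(\lambda_k\ell_{ik}(x_k)+\zeta_k^\top\nabla\ell_{ik}\big)\le\beta\nu(g_i)\ \ \forall i.\tag{5}$$
Put $z_k=x_k+\zeta_k/\lambda_k$, or $z_k=x_k$ if $\lambda_k=0$. The last constraint then reads $\sum_k\lambda_k\ell_{ik}(z_k)\le\beta\nu(g_i)$. If it holds for all blocks, we obtain a global lower bound.

**Lemma 2.** *Let $\lambda\ge0$ satisfy $\sum_k\lambda_ky_k=0$, and let $z_k\in B_k^\epsilon$. Suppose that $\sum_k\lambda_k\ell_k(z_k)\le\beta\nu(g)$ for every block $g$ and each of its $\epsilon$-certificates. Then the margins (3) of every network satisfy $\sum_k\lambda_km_k\le\beta\nu(f)$. If also $\lambda\le1/n$, then $p_s^\star(\epsilon)\ge\sum_k\lambda_k$.*

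Algorithm 1 adds blocks until this condition nearly holds. Its search step is Algorithm 2, described in Section 4.1.

> **Algorithm 1: Certified training**
> 1. Start with an empty list of blocks.
> 2. Maximize $\sum_k\lambda_k-\frac\eta{2d}\|(\lambda,\zeta)\|_2^2$ subject to $\lambda\in[0,1/n]^n$ and (5).
> 3. Run Algorithm 2 on $(\lambda,z)$. If it returns a block and a certificate, add them to the list and go to step 2.
> 4. Solve (4) and return $\hat f=c+\sum_i\mu_ig_i$.

The following is our main result.

**Theorem 3.** *For every dataset, Algorithm 1 returns a network $\hat f$, together with certificates, such that*
$$J_s^{(1-\theta)\epsilon}(\hat f)\le p_s^\star(\epsilon)+2\eta .$$
*The width of $\hat f$ can be taken to be at most $sn(d+1)$. With $L=s\log\frac{2s}{\theta\epsilon}$, the running time is*
$$\exp\Big(O\Big(\frac{s^4}{\theta^2\epsilon^2}(\log n+L)(\log d+L)\Big)\Big)\cdot(\beta\eta)^{-O(s^2)} .\tag{6}$$
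*For fixed $s,\theta,\epsilon$, this is $n^{O(\log d)}\,\mathrm{poly}(1/\beta,1/\eta)$.*

Lemma 2 and Theorem 3 are proved in Appendix A.4. The facts in Section 2.3 immediately give a guarantee for the original minimax problem.

**Corollary 3.1.** *Up to $2\eta$, the value $J_{\rm adv}^{(1-\theta)\epsilon}(\hat f)$ is at most the optimal value of (2), and at most the infimum of (1) over all networks of width $s$.*

For fixed $\theta,\epsilon$ and inverse-polynomial $\beta,\eta$, the running time remains quasi-polynomial when $s$ is polylogarithmic in $nd$. At a typical radius, the loss in radius can be exchanged for an additive error.

**Corollary 3.2.** *Let $\theta\le1/2$ and $0<\rho_0\le1/4$. Draw $\rho$ log-uniformly from $[\rho_0,2\rho_0]$ and run Algorithm 1 with $\epsilon=\rho/(1-\theta)$. Then $\mathbb E[J_s^\rho(\hat f)-p_s^\star(\rho)]\le2\theta+2\eta$.*

The proof is also in Appendix A.4.

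### 4.1 Algorithm for the search step

Suppose that a gate reports $\tilde t$ for a pre-activation $t$, with $|t-\tilde t|\le h$. The linear expression $[\tilde t\ge0]\,t$ can fall short of $(t)_+$. Two copies of the neuron with shifted biases repair this:
$$\tfrac12[\tilde t\ge-h]\,(t+2h)+\tfrac12[\tilde t\ge h]\,(t-2h)\ \ge\ (t)_+ .$$
Each term is a valid lower bound for its own copy. The two half-weight copies cost as much as the original neuron, and the shifts are absorbed by shrinking the radius. The next lemma extends this to every convex piecewise-affine function of several pre-activations.

**Lemma 5.** *Let $R\subset\mathbb R^r$ be a polytope that contains a translate $C$ of $[-h,h]^r$. Let $\Omega=\{\pm2rh\,e_l:l\in[r]\}$, and let $\psi$ be convex and piecewise affine on $R+\mathrm{conv}\,\Omega$. There are affine functions $(\ell_\omega)_{\omega\in\Omega}$ such that*
$$\ell_\omega(p)\le\psi(p+\omega)\quad\forall p\in R,\qquad\frac1{2r}\sum_{\omega\in\Omega}\ell_\omega(p)\ge\psi(p)\quad\forall p\in C.$$

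The proof is in Appendix A.2. The point is that one choice of affine functions serves every $p\in C$. We need to know $p$ only to accuracy $h$, and we lose nothing.

To define the search, set
$$h=\frac{\theta\epsilon}{6s},\qquad\kappa=\frac{\beta\eta}{14s^2},\qquad K=\big\lceil C_0s^2h^{-2}(\log n+L)\big\rceil,$$
where $C_0$ is a large absolute constant. For $r\in[s]$, let $Q=[-h,h]^r$ and let $\Omega$ be as in Lemma 5. We enumerate two kinds of objects.

- A *template* is a function $\varphi(p)=\sum_{j=1}^s\sigma_j(a_j^\top p+b_j)_+$ on $\mathbb R^r$. The $a_j$ must span $\mathbb R^r$. The $b_j$ and the entries of the $a_j$ are multiples of $\kappa$ in $[-3\sqrt d,3\sqrt d]$.
- A *gate* is a matrix $G=\frac sK\sum_{t=1}^Kc_te_{i_t}^\top\in\mathbb R^{r\times d}$. Here $i_t\in[d]$, and the entries of $c_t\in[-1,1]^r$ are multiples of $h/(4s)$.

For a gate $G$, put
$$C_k=Gz_k+Q,\qquad R_k=Gx_k+Q+\rho\,(Z(G)+Q).$$
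Since $z_k\in B_k^\rho$, we have $C_k\subset R_k$. For a template $\varphi$, let $\psi_k$ be the convex envelope of $y_k\varphi$ on $R_k+\mathrm{conv}\,\Omega$. By Lemma 5, there are affine functions with
$$\ell_{k\omega}(p)\le y_k\varphi(p+\omega)\ \text{ on }R_k,\qquad\frac1{2r}\sum_\omega\ell_{k\omega}\ge\psi_k\ \text{ on }C_k .\tag{7}$$

> **Algorithm 2: Search for a block**
> 1. For every $r\in[s]$, template $\varphi$ and gate $G$, find functions satisfying (7) by linear programming. Then, for every $\omega\in\Omega$, solve the following convex program to accuracy $\beta\eta/4$, if it is feasible:
> $$\begin{aligned}\max_{W\in\mathbb R^{r\times d}}\ &\sum_k\lambda_k\ell_{k\omega}(Wz_k)-\beta\sum_j\|W^\top a_j\|_2\\ \text{s.t. }&Wx_k\in Gx_k+Q\ \ \forall k,\qquad Z(W)\subset Z(G)+Q.\end{aligned}\tag{8}$$
> 2. If some solution has value at least $\beta\eta/4$, return $g(x)=\varphi(Wx+\omega)$ and $\ell_k(x)=\ell_{k\omega}(Wx)$. Otherwise, report failure.

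The inclusion in (8) amounts to $\|W^\top a\|_1\le\|G^\top a\|_1+h\|a\|_1$ for each facet normal $a$ of $Z(G)+Q$. Thus (8) is a second-order cone program.

**Theorem 4.** *Let $\lambda\ge0$ satisfy $\sum_k\lambda_ky_k=0$ and $\sum_k\lambda_k\le2$, and let $z_k\in B_k^\rho$. Algorithm 2 runs in time (6), and the following hold.*

*(a) If it returns $g$ and $(\ell_k)$, then $(\ell_k)$ is a $\rho$-certificate for $g$ and $\sum_k\lambda_k\ell_k(z_k)\ge\beta\nu(g)+\beta\eta/4$. The vector $(\ell_k(x_k),\nabla\ell_k)_{k\in[n]}$ has Euclidean norm at most $\Lambda=\mathrm{poly}(n,d,s,1/h)$.*

*(b) If it reports failure, then $\sum_k\lambda_k\ell_k(z_k)\le(1+\eta)\beta\nu(g)$ for every block $g$ and each of its $\epsilon$-certificates.*

The proof is in Appendix A.3.

## 5 Globally Optimal Squared Loss Training

Consider regression with targets $t_k\in[-1,1]$. List each $x_k$ twice, with labels $+1$ and $-1$. Then (3) gives margins $m_k^\pm$ with $m_k^+\le f\le-m_k^-$ on $B_k^\epsilon$. Define $J_s^\epsilon$ and $p_s^\star$ as before, from the objective
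$$\frac1{2n}\sum_k\max\{t_k-m_k^+,\,-t_k-m_k^-\}^2+\beta\nu(f).\tag{9}$$
For networks of width at most $s$, this gives the exact worst-case squared loss.

**Theorem 6.** *For the objective (9), a network $\hat f$ with $J_s^{(1-\theta)\epsilon}(\hat f)\le p_s^\star(\epsilon)+5\eta$ can be found in time (6).*

The search step is unchanged. The proof is in Appendix A.5.

## 6 Lower Bounds

We return to the hinge loss. We use the *planted clique hypothesis* in the following form. No randomized algorithm with running time $N^{o(\log N)}$ distinguishes, with success probability $2/3$, the random graph $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^{0.4}\rceil$ random vertices. Planted cliques were used to explain a quasi-polynomial running time in [25].

**Theorem 7.** *Fix $\rho\in(0,1/4]$ and assume the planted clique hypothesis. No algorithm with running time $n^{o(\log d)}$ always returns a network with $J_1^\rho(\hat f)\le p_1^\star(1/4)+1/n$. This holds even when $n=2d$ and $\beta=\Theta(d^{-0.45})$.*

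The proof is in Appendix A.6. It shows that the exponent in Theorem 3 has the right order at level 1, whatever constant factor is lost in the radius.

**Theorem 8.** *There are constants $\epsilon_0,\eta_0>0$ for which it is NP-hard, given a dataset and $\beta\in[1/20,1]$, to distinguish the following cases.*

*(a) Some network of width $d$ has $J_{\rm adv}^{\epsilon_0}(f)\le1-\eta_0$.*

*(b) Every network has $J_{\rm adv}^0(f)\ge1$.*

The proof is in Appendix A.7. Like the hardness result for standard training in [5], it starts from Max-Cut. The additional point is that the good network is robust at a constant radius.

The standard objective $J_{\rm adv}^0$ is easy to evaluate, and it is a lower bound on all the other objectives. So, unless NP has quasi-polynomial-time algorithms, Theorem 3 has no quasi-polynomial analogue for $\epsilon=0$ or for $s=d$. In this sense, certified training is easier than both standard training and exact adversarial training.

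## 7 Conclusion

Certified $\ell_\infty$ training of one-hidden-layer ReLU networks with weight decay can be solved globally in quasi-polynomial time, up to a small loss in radius. This holds for arbitrary data and unlimited width, at every fixed level of a hierarchy that runs from the triangle LP to the exact minimax problem.

The algorithm is not practical, because its exponent grows like $(\theta\epsilon)^{-2}$. We do not know whether the loss in radius can be removed in the worst case. We also do not know whether the result extends to multi-neuron relaxations whose groups overlap or depend on the sample.

## References

[1] Y. Bai, T. Gautam, Y. Gai, S. Sojoudi. Practical convex formulation of robust one-hidden-layer neural network training. arXiv:2105.12237, 2021.

[2] M. Pilanci, T. Ergen. Neural networks are convex regularizers. ICML, 2020.

[3] Y. Bengio, N. Le Roux, P. Vincent, O. Delalleau, P. Marcotte. Convex neural networks. NIPS, 2005.

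[4] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.

[5] Y. Wang, M. Pilanci. Polynomial-time solutions for ReLU network training: a complexity classification via Max-Cut and zonotopes. Preprint, 2023.

[6] S. Kim, M. Pilanci. Convex relaxations of ReLU neural networks approximate global optima in polynomial time. ICML, 2024.

[7] S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. ITCS, 2021.

[8] Y. Bai, T. Gautam, S. Sojoudi. Efficient global optimization of two-layer ReLU networks: quadratic-time algorithms and adversarial training. SIAM J. Math. Data Sci., 2023.

[9] D. Kuelbs, S. Lall, M. Pilanci. Adversarial training of two-layer polynomial and ReLU activation networks via convex optimization. Preprint, 2024.

[10] C. Yin, A. Lesage-Landry. Convex training of Lipschitz-regularized shallow neural networks. arXiv:2606.19652, 2026.

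[11] S. Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. Preprint, 2018.

[12] E. Wong, J. Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. ICML, 2018.

[13] H. Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, L. Daniel. Efficient neural network robustness certification with general activation functions. NeurIPS, 2018.

[14] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. NeurIPS, 2019.

[15] G. Singh, R. Ganvir, M. Püschel, M. Vechev. Beyond the single neuron convex barrier for neural network certification. NeurIPS, 2019.

[16] N. Jovanović, M. Balunović, M. Baader, M. Vechev. On the paradox of certified training. TMLR, 2022.

[17] Y. Zhang, O. Plevrakis, S. Du, X. Li, Z. Song, S. Arora. Over-parameterized adversarial training: an analysis overcoming the curse of dimensionality. NeurIPS, 2020.

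[18] Y. Wang, Z. Shi, Q. Gu, C.-J. Hsieh. On the convergence of certified robust training with interval bound propagation. ICLR, 2022.

[19] S. Ben-David, H. U. Simon. Efficient learning of linear perceptrons. NIPS, 2000.

[20] I. Diakonikolas, D. Kane, P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. NeurIPS, 2020.

[21] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. COLT, 2024.

[22] J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning I: agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.

[23] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.

[24] G. Schechtman. More on embedding subspaces of $L_p$ in $\ell_r^n$. Compositio Math., 1987.

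[25] E. Hazan, R. Krauthgamer. How hard is it to approximate the best Nash equilibrium? SIAM J. Comput., 2011.

[26] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[27] P. Berman, M. Karpinski. On some tighter inapproximability results. ICALP, 1999.

## A Appendix

### A.1 Proof of Proposition 1

A pattern $D$ matters only if some $v\ne0$ satisfies $(2D-I)Xv\ge\epsilon\|v\|_1$. Normalize so that $\|v\|_1=1$. Let $a$ be the average of $K$ independent vectors, each equal to $\mathrm{sgn}(v_i)e_i$ with probability $|v_i|$. By Hoeffding's inequality,
$$\mathbb P\big(|x_k^\top(a-v)|\ge\epsilon\big)\le2e^{-K\epsilon^2/2}<1/n .$$
Some outcome therefore has $|x_k^\top(a-v)|<\epsilon$ for all $k$. For that outcome, $D=\mathrm{diag}([Xa\ge0])$. ∎

### A.2 Proof of Lemma 5

For $p\in C$, let $\bar\psi(p)$ be the maximum of $\mathbb E\,\psi(q)$ over random vertices $q$ of $C$ with $\mathbb Eq=p$. The function $\bar\psi$ is concave and piecewise affine, and $\bar\psi\ge\psi$ on $C$. We first show that
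$$\bar\psi(p)\le\frac1{2r}\sum_{\omega\in\Omega}\psi(p+\omega)\qquad\forall p\in C.\tag{10}$$
Take a random vertex $q$ with mean $p$. Conditionally on $q$, let
$$\omega=\pm2rh\,e_l\quad\text{with probability}\quad\frac1{2r}\Big(1\pm\frac{q_l-p_l}{2h}\Big).$$
These numbers sum to one, and they are nonnegative because $|q_l-p_l|\le2h$. We have $\mathbb E[p+\omega\mid q]=q$. Since $\mathbb Eq=p$, the unconditional law of $\omega$ is uniform on $\Omega$. Jensen's inequality gives $\mathbb E\psi(q)\le\mathbb E\psi(p+\omega)$, which proves (10).

Now define $F_\omega=\frac1{2r}\psi(\cdot+\omega)$ on $R$ and $F_0=-\bar\psi$ on $C$, each with value $+\infty$ elsewhere. These are polyhedral convex functions. By (10), their sum is nonnegative. Let $p^\star\in C$ minimize the sum.

For polyhedral convex functions whose domains intersect, the subdifferential of the sum is the sum of the subdifferentials [26, Theorem 23.8]. We can therefore choose supporting affine functions $T_\omega\le F_\omega$ and $T_0\le F_0$ at $p^\star$ whose gradients sum to zero. Then $T_0+\sum_\omega T_\omega$ is a nonnegative constant. On $C$, this gives
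$$\sum_\omega T_\omega\ge-T_0\ge\bar\psi\ge\psi .$$
Take $\ell_\omega=2rT_\omega$. ∎

### A.3 Proof of Theorem 4

We first show that every normalized weight matrix is close to a gate.

**Lemma 9.** *Let $V\in\mathbb R^{r\times d}$ have rows of $\ell_1$ norm at most 1. There is a gate $G$ such that $(V-G)x_k\in Q$ and $(V-G)z_k\in Q$ for all $k$, and*
$$Z(V)\subset Z(G)+Q,\qquad Z(G)\subset Z(V)+Q.$$

*Proof.* The columns $v_i$ of $V$ satisfy $\sum_i\|v_i\|_\infty\le s$. Let $Y$ equal $s\,v_ie_i^\top/\|v_i\|_\infty$ with probability $\|v_i\|_\infty/s$, and zero with the remaining probability. Then $\mathbb EY=V$ and $\mathbb E\|Y^\top a\|_1=\|V^\top a\|_1$.

Let $\bar V$ be the average of $K$ independent copies $Y_t$. Copies with the same column index are equal, so $\|\bar V^\top a\|_1=\frac1K\sum_t\|Y_t^\top a\|_1$.

The entries of $Yx_k$ and $Yz_k$ are bounded by $2s$, and $\|Y^\top a\|_1\le s\|a\|_1$. Take an $h/(8s)$-net of the unit $\ell_1$ ball of $\mathbb R^r$, of size at most $(24s/h)^s$. By Hoeffding's inequality, a union bound and the choice of $K$, some outcome satisfies both of the following:

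- all entries of $(\bar V-V)x_k$ and $(\bar V-V)z_k$ have absolute value at most $h/2$;
- $\big|\|\bar V^\top a\|_1-\|V^\top a\|_1\big|\le h/4$ at every net point $a$.

Both support functions are $s$-Lipschitz in the $\ell_1$ norm. They therefore differ by at most $\frac h2\|a\|_1$ for every $a$.

Write $\bar V=\frac sK\sum_tc_te_{i_t}^\top$ and round each $c_t$ toward zero to obtain a gate $G$. Each row of $\bar V-G$ has $\ell_1$ norm at most $h/4$. So every error grows by at most $h/2$. Since $h\|a\|_1$ is the support function of $Q$, the inclusions follow. ∎

**Part (b).** A block with $\nu(g)=0$ is constant, and the claim follows from $\sum_k\lambda_ky_k=0$. By scaling, it suffices to assume that a block with $\nu(g)=1$ has an $\epsilon$-certificate with
$$\sum_k\lambda_k\ell_k(z_k)>(1+\eta)\beta ,\tag{11}$$
and to show that the algorithm does not report failure.

*Step 1: normalization.* Clip each bias to $|b_j|\le2\|u_j\|_1\le2\sqrt d$. On $[-2,2]^d$, this changes $g$ by a constant $c'$. Adding $y_kc'$ to $\ell_k$ preserves both the certificate and (11).

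Let $r\ge1$ be the dimension of the span of the $u_j$. Auerbach's lemma states that every symmetric convex body in $\mathbb R^r$ has an invertible linear image lying between the unit $\ell_1$ ball and the unit $\ell_\infty$ ball. Hence there is a matrix $V\in\mathbb R^{r\times d}$ whose rows form a basis of that span and for which $Z=Z(V)$ satisfies
$$\{p:\|p\|_1\le1\}\subset Z\subset[-1,1]^r.\tag{12}$$
In particular, the rows of $V$ have $\ell_1$ norm at most 1.

Write $u_j=V^\top a_j^0$. The $a_j^0$ span $\mathbb R^r$, and (12) gives $\|a_j^0\|_\infty\le\|u_j\|_1\le\sqrt d$. We now have $g(x)=\varphi^0(Vx)$, where $\varphi^0(p)=\sum_j\sigma_j(p^\top a_j^0+b_j)_+$. Also $\ell_k(x)=\ell_k^0(Vx)$ for an affine function $\ell_k^0$ satisfying $\ell_k^0\le y_k\varphi^0$ on $Vx_k+\epsilon Z$.

*Step 2: the template.* Round each parameter of $\varphi^0$ up or down to a multiple of $\kappa$. This can be done while preserving rank $r$. Indeed, a nonzero $r\times r$ minor is affine in each entry, so it cannot vanish at every corner of the surrounding grid cell. The result is a template $\varphi$ with
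$$|\varphi-\varphi^0|\le3s^2\kappa\ \text{ on }[-2,2]^r,\qquad\sum_j\|V^\top a_j\|_2\le1+s^2\kappa .$$

*Step 3: the gate.* Take $G$ from Lemma 9. Then $W=V$ is feasible in (8), and $Vz_k\in C_k$. By (12), $Q\subset rhZ$ and $\mathrm{conv}\,\Omega\subset2rhZ$. Therefore
$$R_k+\mathrm{conv}\,\Omega\ \subset\ Vx_k+2Q+\rho(Z+2Q)+2rhZ\ \subset\ Vx_k+(\rho+6sh)Z\ =\ Vx_k+\epsilon Z .$$
The last set lies in $[-2,2]^r$. So $\ell_k^0-3s^2\kappa$ is an affine minorant of $y_k\varphi$ on $R_k+\mathrm{conv}\,\Omega$, and hence a minorant of $\psi_k$. By (7),
$$\frac1{2r}\sum_\omega\ell_{k\omega}(Vz_k)\ \ge\ \psi_k(Vz_k)\ \ge\ \ell_k(z_k)-3s^2\kappa .$$

*Step 4: the value.* Average the objective of (8) at $W=V$ over $\omega\in\Omega$. By (11) and $\sum_k\lambda_k\le2$, this average is at least
$$(1+\eta)\beta-6s^2\kappa-\beta(1+s^2\kappa)\ \ge\ \beta\eta-7s^2\kappa\ =\ \beta\eta/2 .$$
For some $\omega$, the optimum of (8) is therefore at least $\beta\eta/2$. The computed solution has value at least $\beta\eta/4$, so the algorithm returns a block.

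**Part (a).** The function $\varphi(Wx+\omega)$ is a block with hidden weights $W^\top a_j$. These span the row space of $W$, which contains $\nabla\ell_k$. The constraints of (8) give $WB_k^\rho\subset R_k$, so $(\ell_k)$ is a $\rho$-certificate by (7). The objective of (8) equals $\sum_k\lambda_k\ell_k(z_k)-\beta\nu(g)$, which gives the stated inequality.

For the norm bound, note that $Z(G)\subset[-s,s]^r$. Hence $R_k+\mathrm{conv}\,\Omega\subset[-3s,3s]^r$, and on this cube $|\varphi|\le M:=12s^3\sqrt d$. On $C_k$, each $\ell_{k\omega}$ is at most $M$ and their average is at least $-M$. Thus $|\ell_{k\omega}|\le4sM$ on $C_k$, which implies $\|\nabla\ell_{k\omega}\|_1\le4sM/h$. The rows of $W$ have $\ell_1$ norm at most $s+h$. These bounds give $\Lambda=\mathrm{poly}(n,d,s,1/h)$.

**Running time.** There are $(sd/(\beta\eta))^{O(s^2)}$ templates. For each $r$, there are at most $(d(9s/h)^s)^K$ gates.

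The set $R_k$ is a zonotope with at most $K+s$ generators, in dimension at most $s$. The sets $R_k$ and $R_k+\mathrm{conv}\,\Omega$, and their subdivisions by the $s$ kink hyperplanes of $\varphi$ or its shifts, can be computed by enumeration in time $K^{O(s^3)}$.

The first condition in (7) needs to be imposed only at the vertices of a subdivision. Since $\psi_k$ is convex, the second needs to be imposed only at the vertices of $C_k$. Thus (7) and (8) have size $\mathrm{poly}(n,d)K^{O(s^3)}$. Multiplying these bounds gives (6). ∎

### A.4 Proofs of Lemma 2, Theorem 3 and Corollary 3.2

*Lemma 2.* By (3), $m_k\le y_kc+\sum_i\ell_{ik}(z_k)$. Multiplying by $\lambda_k$ and summing gives $\sum_k\lambda_km_k\le\beta\sum_i\nu(g_i)=\beta\nu(f)$. If $\lambda\le1/n$, then
$$\frac1n\sum_k(1-m_k)_++\beta\nu(f)\ \ge\ \sum_k\lambda_k(1-m_k)+\beta\nu(f)\ \ge\ \sum_k\lambda_k .\qquad∎$$

*Theorem 3.* Let $\mathcal D$ be the objective in step 2 of Algorithm 1, and let $\pi=(\lambda,\zeta)$ be its maximizer. The zero vector is always feasible, so $\mathcal D(\pi)\in[0,1]$.

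Suppose that a block is added, and let $\pi'$ be the next maximizer. By Theorem 4(a), $\pi$ violates the new constraint by at least $\beta\eta/4$. Hence $\|\pi-\pi'\|_2\ge\beta\eta/(4\Lambda)$. The point $\pi'$ was also feasible in the previous round, so strong concavity gives
$$\mathcal D(\pi')\le\mathcal D(\pi)-\frac\eta{2d}\|\pi-\pi'\|_2^2 .$$
At most $32d\Lambda^2/(\beta^2\eta^3)$ blocks are therefore added, and the total time is (6).

For rational inputs, bit lengths need not grow from round to round. One can round each returned $W$ and $\ell_{k\omega}$ to polynomially many bits, and lower the intercepts to keep the certificate valid. This costs a negligible part of the violation $\beta\eta/4$.

At termination, Theorem 4(b) shows that Lemma 2 applies to $\lambda/(1+\eta)$. Thus
$$\sum_k\lambda_k\le(1+\eta)p_s^\star(\epsilon)\le p_s^\star(\epsilon)+\eta .$$
Every feasible point of the dual of (4) has squared norm at most $2d$. By LP duality, the value of (4) is therefore at most
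$$\mathcal D(\pi)+\eta\ \le\ \sum_k\lambda_k+\eta\ \le\ p_s^\star(\epsilon)+2\eta .$$
This bounds $J_s^\rho(\hat f)$.

Finally, the loss in (4) depends on $\mu$ through $n(d+1)$ linear functionals. Fix their optimal values and take a basic solution that minimizes $\sum_i\mu_i\nu(g_i)$. It uses at most $n(d+1)$ blocks. ∎

*Corollary 3.2.* Let $F(t)=p_s^\star(2^t)$ and $\tau=-\log_2(1-\theta)\le2\theta$. Since $F$ takes values in $[0,1]$, the integral of $F(t+\tau)-F(t)$ over a unit interval is at most $\tau$. Now apply Theorem 3. ∎

### A.5 Proof of Theorem 6

Replace the loss in (4) by the loss in (9). This gives a convex quadratic program. Its dual has multipliers $\lambda_k^\pm\ge0$, the constraints (5) for the doubled dataset, and the objective
$$\Psi(\lambda)=\sum_k\Big((\lambda_k^+-\lambda_k^-)t_k-\frac n2(\lambda_k^++\lambda_k^-)^2\Big).$$
Run Algorithm 1 with $\Psi$ in place of $\sum_k\lambda_k$, and without the bound $\lambda\le1/n$.

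By the Cauchy–Schwarz inequality, $\Psi(\lambda)\le\|\lambda\|_1-\frac12\|\lambda\|_1^2$. Every maximizer, with or without the quadratic regularizer, has $\Psi\ge0$. It therefore satisfies $\|\lambda\|_1\le2$ and $\|(\lambda,\zeta)\|_2^2\le8d$. So Theorem 4 and the iteration bound apply, and the final primal value is at most $\Psi(\lambda)+4\eta$.

For any $\lambda'\ge0$, the loss in (9) is at least $\Psi(\lambda')-\sum_{k,\pm}\lambda_k'^{\pm}m_k^\pm$. Take $\lambda'=\lambda/(1+\eta)$ and apply the first part of Lemma 2. Since $\Psi$ is concave and $\Psi(0)=0$,
$$p_s^\star(\epsilon)\ge\Psi(\lambda')\ge\Psi(\lambda)/(1+\eta).$$
As $p_s^\star(\epsilon)\le1/2$, the theorem follows. ∎

### A.6 Proof of Theorem 7

Given a graph on $2d$ vertices, split the vertices into two halves. Let $x_1,\dots,x_d\in\{\pm1\}^d$ be the rows of the signed adjacency matrix between the halves, and label them $+1$. Add $d$ independent uniform sign vectors, labelled $-1$. Thus $n=2d$. Choose a rational $\beta=\Theta(d^{-0.45})$. All statements below hold with probability $1-o(1)$ as $d\to\infty$.

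**Planted case.** The clique gives an all-ones submatrix with row set $T$ and column set $S$, both of size $\Theta(d^{0.4})$. Let $u$ be the indicator vector of $S$. By Hoeffding's inequality, $|u^\top x_k|\le|S|/8$ for all $k\notin T$.

Consider $f(x)=\frac4{|S|}(u^\top x-|S|/2)_+$ at radius $1/4$. It is affine and at least 1 on the boxes indexed by $T$, and zero on all other boxes. Hence
$$p_1^\star(1/4)\le1-\frac{|T|}n+\frac{4\beta}{\sqrt{|S|}}=1-\Omega(d^{-0.6})<1-\frac1n .$$

**Null case.** We show that $p_1^\star(\rho)\ge1$. Put
$$\tau=\frac{\log d}{\sqrt d},\qquad\gamma=\frac\rho8,\qquad q=\lceil40\gamma^{-2}\log d\rceil,\qquad A=\frac{2\sqrt q}\gamma .$$
We need two properties of the data.

*(i) For all $u$ and $b$, we have $\big|\frac1n\sum_ky_k(u^\top x_k+b)_+\big|\le\tau\|u\|_1$.*

The labels are balanced, so it suffices to consider $\|u\|_1=1$ and $|b|\le1$. The two classes have the same distribution. By symmetrization and the contraction inequality, the expected supremum is $O(\sqrt{\log d/d})$. Markov's inequality gives (i).

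*(ii) If $\|u\|_1>A\|u\|_2$, then fewer than $q$ samples satisfy $|u^\top x_k|>\gamma\|u\|_1$.*

Fix $q$ samples and $q$ signs, and let $w$ be the signed average of these samples. The coordinates of $w$ are independent. Each exceeds $\gamma/2$ in absolute value with probability at most $2e^{-q\gamma^2/8}\le d^{-4}$. A union bound over the samples, the signs and the sets of $q$ coordinates has total probability at most $(4d)^qd^qd^{-4q}=o(1)$. Thus every such $w$ has fewer than $q$ coordinates above $\gamma/2$ in absolute value, and
$$u^\top w\le\tfrac\gamma2\|u\|_1+\sqrt q\,\|u\|_2<\gamma\|u\|_1 .$$
This proves (ii).

Let $\bar x=\frac1n\sum_ky_kx_k$. Taking $b=1$ and $u=e_i$ in (i) gives $\|\bar x\|_\infty\le\tau\le\gamma$. Set $\lambda_k=1/n$ and $z_k=x_k-y_k\bar x\in B_k^\rho$, so that $\sum_ky_kz_k=0$.

Take a neuron $\sigma(u^\top x+b)_+$ with a $\rho$-certificate, and define
$$I=\frac1n\sum_k\ell_k(z_k),\qquad I_0=\frac\sigma n\sum_ky_k(u^\top z_k+b)_+ .$$
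By (i), $I\le I_0\le2\tau\|u\|_1$. By Lemma 2 at radius $\rho$, it suffices to prove that $I\le\beta\|u\|_2$.

If $\|u\|_1\le A\|u\|_2$, this holds because $2\tau A=o(\beta)$. Otherwise, put $H=\rho\|u\|_1$ and call $k$ *typical* if $|u^\top x_k|\le H/8$. By (ii), fewer than $q$ samples are atypical. For every $k$, the shift $\delta_k=u^\top(z_k-x_k)$ satisfies $|\delta_k|\le H/8$. There are three cases.

*Case $|b|\le H/4$.* For typical $k$, the pre-activation $t=u^\top x_k+b$ satisfies $|t|\le3H/8$. If $\sigma y_k=-1$, then $-\ell_k$ is an affine function of the pre-activation that lies above the ReLU on $[t-H,t+H]$. It therefore lies above the chord. At $t+\delta_k$, the chord exceeds the ReLU by
$$\frac{\min\{(H+t)(H+\delta_k),\ (H-t)(H-\delta_k)\}}{2H}\ge\frac H4 .$$
There are at least $n/4$ such samples, so $I\le2\tau\|u\|_1-H/16<0$.

*Case $b<-H/4$.* Typical samples contribute nothing to $I_0$. Hence $I\le|I_0|\le\frac qn\cdot2\sqrt d\,\|u\|_2\le\beta\|u\|_2$.

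*Case $b>H/4$.* We have $(a)_+=a+(-a)_+$ and $\sum_ky_k(u^\top z_k+b)=0$. So $I_0$ is unchanged when $(u,b)$ is replaced by $(-u,-b)$, and the previous bound applies.

An algorithm as in the theorem returns a network with $J_1^\rho(\hat f)<1$ in the planted case. No such network exists in the null case. Since $J_1^\rho(\hat f)$ can be evaluated by linear programming, the algorithm would distinguish the two cases in time $d^{o(\log d)}$. ∎

### A.7 Proof of Theorem 8

There are constants $c_1>c_2$ for which it is NP-hard to decide whether the maximum cut of a 3-regular graph contains at least a fraction $c_1$ of the edges, or at most a fraction $c_2$ [27]. Let the graph have $N$ vertices.

**The dataset.** Give each vertex $v$ two coordinates, $(v,1)$ and $(v,2)$, of $\mathbb R^{2N}$. Fix a rational constant $0<\tau\le(c_1-c_2)/1024$. Define a labelled point $(\xi,y)$ as follows.

- With probability $(1-\tau)/2$, $\xi$ is a uniformly random signed coordinate vector and $y=1$.
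- With probability $(1-\tau)/2$, $\xi=0$ and $y=-1$.
- With probability $\tau$, choose a uniformly random edge and put independent random signs on the four coordinates of its endpoints. All other coordinates are zero, and $y$ is the product of the four signs.

The labels are balanced. With repetitions, this distribution is uniform on a list of $O(N)$ points.

Let $d\in[2N,4N)$ be a power of two, and let $M\in\{\pm1\}^{d\times2N}$ consist of $2N$ columns of a Hadamard matrix. The inputs are $x=M\xi/4\in[-1,1]^d$. A weight vector $u$ acts on $\xi$ through $w=M^\top u/4$, and $\|w\|_2\le\sqrt d\,\|u\|_2/4$.

The correlation of a neuron with the labels is
$$\Gamma(w,b)=\mathbb E\big[y(w^\top\xi+b)_+\big]=\frac{1-\tau}4\,\mathrm{avg}_i(|w_i|-|b|)_++\tau\,\mathrm{avg}_e\Phi(w_e,b).$$
Here $w_e\in\mathbb R^4$ is the restriction of $w$ to the coordinates of edge $e$, and $\Phi(a,b)=\mathbb E[\varsigma_1\varsigma_2\varsigma_3\varsigma_4(a^\top\varsigma+b)_+]$ for uniform signs $\varsigma$.

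For $a\in\{\pm1\}^4$, the function $a_1a_2a_3a_4\,\Phi(a,\cdot)$ is piecewise linear. Its values at the breakpoints $0,\pm2,\pm4$ are $-\frac14,\frac18,0$ respectively, and it vanishes outside $[-4,4]$. So, for $w\in\{\pm1\}^{2N}$,
$$\Gamma(w,0)=\frac{1-\tau}4+\frac{\tau(2c-1)}4,$$
where $c$ is the fraction of edges cut by the assignment $v\mapsto w_{v,1}w_{v,2}$.

Let $\Gamma_1$ and $\Gamma_2$ be the values of this expression at $c_1$ and $c_2$. Put $\gamma=(\Gamma_1-\Gamma_2)/4$. The choice of $\tau$ gives $\gamma\ge128\tau^2$. Choose $\Gamma_\star\in[\Gamma_2+\gamma,\Gamma_1-\gamma]$ so that $\beta=\frac14\Gamma_\star\sqrt{d/(2N)}$ is rational. Then $\beta\in[1/20,1]$.

**Small cuts imply (b).** Normalize so that $\|w\|_2^2=2N$. Let $\bar w\in\{\pm1\}^{2N}$ be the sign vector of $w$, and put
$$\Delta^2=\mathrm{avg}_i(w_i-\bar w_i)^2\le2,\qquad b'=\min(|b|,1).$$
We have $\mathrm{avg}_i|w_i|=1-\Delta^2/2$ and $\mathrm{avg}_i\min(|w_i|,|b|)\ge b'(1-\Delta)_+$. Since $\Delta^2/4+(1-\Delta)_+\ge1/4$, it follows that
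$$\mathrm{avg}_i(|w_i|-|b|)_+\le1-(\Delta^2+b')/4 .$$
Because the graph is regular, $\mathrm{avg}_e|\Phi(w_e,b)-\Phi(\bar w_e,b)|\le4\Delta$. Also $|\Phi(\bar w_e,b)-\Phi(\bar w_e,0)|\le b'$. Therefore
$$\Gamma(w,b)\le\Gamma_2-\frac{\Delta^2+b'}{32}+\tau(4\Delta+b')\le\Gamma_2+128\tau^2\le\Gamma_\star .$$
In the other direction, $-\Gamma(w,b)\le\tau(\frac14+4\Delta)\le\Gamma_\star$.

By homogeneity, every neuron satisfies $|\mathbb E[y(u^\top x+b)_+]|\le\beta\|u\|_2$. Every network thus has
$$J_{\rm adv}^0(f)\ge1-\mathbb E[yf(x)]+\beta\nu(f)\ge1 .$$

**A large cut implies (a).** Let $\chi\in\{\pm1\}^N$ cut at least a fraction $c_1$ of the edges. For $j\in[d]$, define
$$w^j_{v,1}=M_{jv},\qquad w^j_{v,2}=\chi_vM_{jv},\qquad u_j=4Mw^j/d,$$
and let $F(x)=\frac1d\sum_j(u_j^\top x)_+$. Each $w^j$ encodes the cut $\chi$, so $\mathbb E[yF(x)]\ge\Gamma_1$. Moreover, $\beta\nu(F)=\Gamma_\star$, and $0\le F\le4$ on the data.

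The columns of $M$ are orthogonal, so the matrix $\frac1d\sum_jw^j(w^j)^\top$ is block diagonal with $2\times2$ blocks and has norm 2. For $\|\delta\|_\infty\le\epsilon$, this gives
$$|F(x+\delta)-F(x)|\le\Big(\frac1d\sum_j(u_j^\top\delta)^2\Big)^{1/2}\le\frac{4\sqrt2}d\|M^\top\delta\|_2\le6\epsilon .$$
Take $\epsilon_0=\gamma/12$ and $f=F/5$. Then $|f|\le1$ on every box, so the hinge loss is linear there, and
$$J_{\rm adv}^{\epsilon_0}(f)\le1-\frac{\Gamma_1-6\epsilon_0-\Gamma_\star}5\le1-\frac\gamma{10}.$$
This proves (a) with $\eta_0=\gamma/10$. ∎
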